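\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}
\newcommand{\rb}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Necessary and Sufficient Conditions for Continuous Generators\\ in Generalized Engression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider which conditional distributions can be generated exactly by a continuous function of covariates and Gaussian noise, followed by a link for the data type. Shen, Guo and Bach gave sufficient conditions for their generalized engression models. These require positive continuous densities and concern the limit in which the perturbation of the model vanishes. We give conditions that are necessary and sufficient. In the unperturbed limit, a generator that avoids ties exists if and only if the conditional law is weakly continuous and the supports of its continuous and jittered ordinal coordinates are connected and admit a continuous selection. This holds for all discrete outcomes, and for continuous and mixed outcomes under a local condition on the supports that convex supports satisfy. No density is needed, supports may move and change dimension, and class probabilities may vanish. For the model with a positive perturbation we obtain a characterization for every outcome type, with no condition on the supports. In all cases one-dimensional noise is enough.
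\end{abstract}

\section{Introduction}

A conditional generative model describes the law of an outcome $Y$ given covariates $X$ by a map that turns $X$ and independent noise into a draw of $Y$. A measurable map of this kind always exists \citep[Theorem~8.17]{Kal}. Neural networks, however, are continuous, and so are their locally uniform limits. Statistical analyses therefore often begin by assuming that the data come from a continuous or a H\"older generator \citep{Hwa,Hua}. It is natural to ask what continuity of the generator says about the distribution of the data.

The generalized engression model (GEM) of \citet{SGB} poses this question for outcomes of every type at once. It has the form
\begin{equation}\label{eq:gem}
Y=h\big(g(X,\varepsilon)+\sigma(X)\odot\eta\big),
\end{equation}
with a fixed link $h$, a generator $g$, a positive scale $\sigma$ and independent standard Gaussian vectors $\varepsilon$ and $\eta$. The universality theorems of that paper produce a continuous $g$ when $\sigma\equiv0$ and the data have a strictly positive continuous density. Positivity excludes many ordinary outcomes, such as censored times, proportions that sum to one, and two binary labels of which one implies the other. The theorems also do not say which laws the model represents exactly when $\sigma>0$, as it is when the model is fitted.

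This paper replaces the sufficient conditions by characterizations, summarized in Table~\ref{tab:summary}. With $\sigma\equiv0$, a continuous generator forces three properties: the conditional law varies weakly continuously, its supports are connected, and a point of the support can be chosen continuously in $x$. Our main result is the converse. Once the supports are locally regular, a single continuous point prediction inside them can be expanded into a continuous generator of the whole law. With $\sigma>0$ the topological requirements disappear, and a weakly continuous law has a continuous generator as soon as it can be represented separately at each $x$, with scales locally bounded below.

\begin{table}[t]
\centering\small
\caption{Conditions that, together with weak continuity, are necessary and sufficient for a continuous generator. For $\sigma\equiv0$, generators are required to avoid ties. Rows marked $*$ assume locally soft supports (Definition~\ref{def:soft}).}\label{tab:summary}
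\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
outcome & scale & condition & result\\
\midrule
continuous, convex supports & $0$ & none & Corollary~\ref{cor:convex}\\
continuous$^*$ & $0$ & connected supports with a selection & Theorem~\ref{thm:euclid}\\
binary, categorical, ranking & $0$ & none & Theorem~\ref{thm:discrete}\\
any discrete & $0$ & connected jittered supports with a selection & Theorem~\ref{thm:discrete}\\
mixed$^*$ & $0$ & connected jittered supports with a selection & Theorem~\ref{thm:mixed}\\
any discrete & $>0$ & positive class probabilities & Theorem~\ref{thm:positive}\\
any type & $>0$ & pointwise representation, locally uniform scale & Theorem~\ref{thm:positive}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} reviews earlier work and the classical results we use. Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{app:proofs}.

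\section{Background}\label{sec:background}

Two lines of work bear on the question, one in generative regression and one in topological measure theory.

\subsection{Generators in regression}

Theorems~1, 3 and~4 of \citet{SGB} treat continuous, discrete and mixed outcomes. They assume that all joint densities and class subdensities are positive and continuous, that the successive marginal densities are finite and continuous, and that every cell of the link has an interior point. They conclude that a continuous $g$ exists, with as many noise coordinates as latent coordinates. The proofs lift the outcome to a latent vector with a regular density and invert the transformation of \citet{Ros}, which \citet{LM} use for the same purpose. We keep the idea of a latent lift. The Rosenblatt transformation has to be replaced, since weak continuity gives no control over the law of one coordinate given the others.

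\subsection{Continuous images and random maps}

Without covariates, \citet{Sch} showed that a probability measure of full support on a compact, connected, locally connected metric space is a continuous image of Lebesgue measure on $[0,1]$; see also \citet{Kol}. With a parameter, the closest result is that of \citet{BC}: a weakly continuous family of measures, all having such a space as their support, is represented by a random continuous map. The plan of lifting the measures to an interval and taking quantiles there goes back to that work. Representations that are smooth in the parameter were obtained by \citet{JKR} for positive densities on convex supports. \citet{JMPR} allow densities that decay at the boundary, and supports that are carried onto a fixed manifold by a given family of diffeomorphisms. Our concern is with supports that vary with the parameter and are not identified with one another, with laws that have no density, and with discontinuous links.

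\subsection{Selections and liftings}

We use two classical theorems. Michael's selection theorem \citep[Theorem~3.2$''$ and Proposition~1.4]{Mic} concerns nonempty closed convex sets $F_t\subseteq\rb^k$ indexed by a metric space $T$. Suppose that they are lower semicontinuous, meaning that $\{t:F_t\cap U\neq\emptyset\}$ is open for every open $U$. Then every continuous map $f$ with $f(t)\in F_t$, given on a closed and possibly empty subset of $T$, extends to such a map on $T$.

Milyutin's lemma \citep{Mil,Pel} states that, for a Cantor set $K$, there are a continuous map $\theta:K\to[-1,1]^k$ and probability measures $M_u$ on $K$, weakly continuous in $u\in[-1,1]^k$, such that
\begin{equation}\label{eq:mil}
M_u\big(\theta^{-1}(u)\big)=1\qquad\text{for every }u.
\end{equation}

\section{Setting}\label{sec:setting}

\subsection{Outcomes, links and generators}

The covariate space $\X$ is a separable metric space. The outcome is $Y=(W,D)\in\rb^{k_1}\times\D$ with $\D$ finite. The link is $h(w,z)=(w,h_D(z))$ for a Borel surjection $h_D:\rb^{k_2}\to\D$, whose fibers are called cells, and $k=k_1+k_2\ge1$. Either block may be absent, $\rb^0$ being a point. We fix a version $P=(P_x)_{x\in\X}$ of the conditional distribution and write $P^d_x=P_x(\cdot\times\{d\})$. A family $R=(R_x)$ of finite measures is called \emph{continuous} if $x\mapsto\int\varphi\,dR_x$ is continuous for every bounded continuous $\varphi$.

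A \emph{generator} of $P$ is a jointly continuous map $g:\X\times\rb^m\to\rb^k$ such that
\[
h(g(x,\varepsilon))\sim P_x\quad\text{for every }x,\qquad \varepsilon\sim\mathcal N(0,I_m).
\]
Thus a continuous $g$ satisfies $(X,h(g(X,\varepsilon)))\overset d=(X,Y)$, with $\varepsilon$ independent of $X$, exactly when it is a generator of some version. A generator is \emph{tie-free} if, for every $x$, the point $g(x,\varepsilon)$ is almost surely a continuity point of $h$. Its output then does not depend on a rule for breaking ties, and is the almost sure limit of \eqref{eq:gem} as $\sigma\downarrow0$.

We call the links in Table~1 of \citet{SGB} \emph{standard}; the generators constructed there are tie-free for these links. For a standard link, $D=(O,C)$. The vector $O$ has $q\ge0$ ordinal coordinates $O_i\in\{1,\dots,L_i\}$, each obtained by rounding a latent coordinate to the nearest level. The variable $C\in\mathcal C$ collects the binary, categorical and ranking coordinates, obtained by the sign, argmax and rank maps. All we need about its link $h_C$ is that the interior of each cell is nonempty and invariant under multiplication by positive numbers.

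\subsection{Local regularity of supports}

For $\Gamma\subseteq\X\times\rb^k$, let $\Gamma_x=\{y:(x,y)\in\Gamma\}$. A \emph{selection} of $\Gamma$ is a continuous map $a:\X\to\rb^k$ with $a(x)\in\Gamma_x$ for all $x$. The \emph{support} of a family $R$ is the set $\{(x,y):y\in\supp R_x\}$. Given a continuous map $\xi:T\to\X$, we say that a map $f$ on a subset of $T$ is \emph{$\Gamma$-valued} if $f(t)\in\Gamma_{\xi(t)}$ throughout. When $T$ is contained in a product with first factor $\X$, the map $\xi$ is the projection.

\begin{Definition}[Local softness]\label{def:soft}
The set $\Gamma$ is \emph{locally soft} if, for every metric space $T$ and continuous $\xi:T\to\X$, every continuous $\Gamma$-valued map on a closed subset of $T$ extends to a continuous $\Gamma$-valued map on a neighborhood of that subset.
\end{Definition}

This is a neighborhood version of the softness of \citet{Shc}. It is a property of the set alone, and it holds in the following common situations.

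\begin{Proposition}\label{prop:soft}
The set $\Gamma$ is locally soft in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item There are an open set $N\supseteq\Gamma$ and a continuous $\Gamma$-valued map $r$ on $N$ with $r(x,y)=y$ on $\Gamma$.
\item $\Gamma$ is the support of a continuous family, and every $\Gamma_x$ is convex or empty.
\end{enumerate}
Moreover, the support of any continuous family is a $G_\delta$ set, and it has a selection if all its fibers are nonempty and convex.
\end{Proposition}

Case (i) includes all open sets, and all sets $\X\times S$ with $S$ a compact polyhedron or a smooth submanifold. In case (ii) the dimension of $\Gamma_x$ may change with $x$.

\section{Universality theory}\label{sec:theory}

We treat the unperturbed model first, for continuous, discrete and mixed outcomes in turn, and then the model with a positive scale.

\subsection{Continuous outcomes}

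Let $h$ be the identity on $\rb^k$. We describe where the outcome lives by a set $\Gamma$, which need not be closed.

\begin{Condition}[Locally soft carrier]\label{cond:carrier}
The set $\Gamma\subseteq\X\times\rb^k$ is a locally soft $G_\delta$ set, with $P_x(\Gamma_x)=1$ and $\Gamma_x\subseteq\supp P_x$ for every $x$.
\end{Condition}

\begin{Theorem}[Euclidean characterization]\label{thm:euclid}
Under Condition~\ref{cond:carrier}, $P$ has a $\Gamma$-valued generator if and only if
\begin{enumerate}[label=(\roman*)]
\item $P$ is continuous;
\item every $\Gamma_x$ is connected;
\item $\Gamma$ has a selection.
\end{enumerate}
In that case it has one with $m=1$.
\end{Theorem}

Every generator takes its values in the support of $P$. When the support is locally soft, the theorem therefore decides whether there is any generator at all. When $P$ has a jointly continuous conditional density $p(y\mid x)$, with arbitrary zeros, the open set $\Gamma=\{p>0\}$ always satisfies Condition~\ref{cond:carrier}.

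Property (iii) does not follow from the other two. Let $\X$ be the closed unit disk, and let
\[
p(y\mid x)\propto(1-\|y\|^2)_+\big(\|y-x\|^2-\tfrac14\big)_+,\qquad y\in\rb^2.
\]
The density is continuous and its supports are connected. A selection of the support would map the disk continuously into itself without a fixed point, so by Brouwer's theorem there is no generator, whatever the dimension of the noise.

For convex supports, (ii) and (iii) are automatic. A latent lift carries the conclusion over to every link.

\begin{Corollary}[Convex supports, arbitrary link]\label{cor:convex}
Let $\X$ be any metric space and $h_D$ any Borel surjection. Suppose that $P$ is continuous and that, for each $x$, the measures $P^d_x$, $d\in\D$, have one and the same convex support. Then $P$ has a generator with $m=1$.
\end{Corollary}

This already contains Theorems~1, 3 and~4 of \citet{SGB}: their conditions give full supports, and they give continuity of $P$ by Scheff\'e's lemma. The corollary needs no density and no interior points of the cells, and it uses one noise coordinate in place of $k$.

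Some local condition on the supports is unavoidable. If they do not vary with $x$, the exact one is local connectedness.

\begin{Theorem}[Common support]\label{thm:common}
Let $S\subseteq\rb^k$ be closed and nonempty. Every continuous family of probability measures with $\supp P_x=S$ for all $x$, on every $\X$, has a generator if and only if $S$ is connected and locally connected. One may then take $m=1$.
\end{Theorem}

For compact $S$, the sufficiency in Theorem~\ref{thm:common} should be credited to \citet{BC}.

\subsection{Discrete outcomes}

Let $k_1=0$ and let the link be standard. For a value $o$ of $O$, put $B_o=o+[-\frac12,\frac12]^q$. The \emph{jittered support} $\Lambda$ has fibers
\[
\Lambda_x=\bigcup\{B_o:P_x(O=o)>0\}.
\]
It is the support of the conditional law of $O+U$, with $U$ uniform on $[-\frac12,\frac12]^q$ and independent of $(X,Y)$. No regularity assumption is needed in this case.

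\begin{Theorem}[Discrete characterization]\label{thm:discrete}
The family $P$ has a tie-free generator if and only if the class probabilities are continuous, every $\Lambda_x$ is connected, and $\Lambda$ has a selection. One may then take $m=1$. In particular:
\begin{enumerate}[label=(\roman*)]
\item with no ordinal coordinate, continuity of the class probabilities is necessary and sufficient;
\item with one ordinal coordinate, the only further requirement is that its levels of positive probability be consecutive at every $x$.
\end{enumerate}
\end{Theorem}

With two ordinal coordinates the selection matters. Relabel three levels as $-1,0,1$, let $\X$ be the closed unit disk, and put
\[
P_x(0)=0,\qquad P_x(o)\propto1-\|x\|+(x^\top o)_+\quad\text{for }o\in\{-1,0,1\}^2\setminus\{0\}.
\]
Each $\Lambda_x$ is a ring of eight squares or an arc of that ring, and so is connected. A selection $a$ would never vanish, so Brouwer's theorem would give a point $x=-a(x)/\|a(x)\|$. Take $o$ with $a(x)\in B_o$ and $P_x(o)>0$. Then $a(x)^\top o>0$, whence $x^\top o<0$ and $P_x(o)=0$, a contradiction. The same outcome, coded as one categorical variable, has a generator by (i).

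\subsection{Mixed-type outcomes}

Let $Y=(W,O,C)$ with a standard link. For $I\subseteq\D$, let $S^I\subseteq\X\times\rb^{k_1}$ be the support of the family $\sum_{d\in I}P^d_x$, and write $S^d=S^{\{d\}}$. The jittered support is now that of $(W,O+U)$:
\[
\Lambda_x=\bigcup_{(o,c)\in\D}S^{(o,c)}_x\times B_o .
\]
Call $I$ a \emph{block of classes} if it equals $J\times\{c\}$ or $J\times\mathcal C$, where $J=J_1\times\dots\times J_q$ and each $J_i$ consists of one level or of two consecutive levels. Without ordinal coordinates, the blocks are the single classes and $\D$ itself.

\begin{Condition}[Locally soft class supports]\label{cond:mixed}
The set $S^I$ is locally soft for every block of classes $I$.
\end{Condition}

\begin{Theorem}[Mixed-type characterization]\label{thm:mixed}
If $P$ has a tie-free generator, then $P$ is continuous, every $\Lambda_x$ is connected, and $\Lambda$ has a selection. Under Condition~\ref{cond:mixed} the converse holds, with $m=1$.
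\end{Theorem}

Suppose, for instance, that there is no ordinal coordinate and that $W$ has convex support given $X=x$, both overall and within each class of positive probability. Then a tie-free generator exists exactly when $P$ is continuous. The classes may have different supports, as they do for an exponential time censored at a fixed date and recorded with its censoring indicator.

Condition~\ref{cond:mixed} cannot be omitted. Let $W$ be uniform on $[0,1]$, and let $C$ indicate whether $W$ lies in a given Cantor set of positive measure, so that $\Lambda_x=[0,1]$. A tie-free generator would produce this class on some ball of noise values. On that ball its $W$-coordinate would be a continuous map into a Cantor set, hence constant, and $W$ would have an atom.

\subsection{Positive perturbation scale}

We finally consider model \eqref{eq:gem} itself, with $\eta\sim\mathcal N(0,I_k)$ independent of $\varepsilon$.

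\begin{Theorem}[Characterization of the perturbed model]\label{thm:positive}
Suppose that every cell of $h_D$ has positive Lebesgue measure. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are continuous maps $g:\X\times\rb^m\to\rb^k$ and $\sigma:\X\to(0,\infty)^k$ such that $h(g(x,\varepsilon)+\sigma(x)\odot\eta)\sim P_x$ for every $x$.
\item The same holds with $m=1$ and one scale common to all coordinates.
\item $P$ is continuous, and every point of $\X$ has a neighborhood $N$ and a number $s>0$ such that each $P_x$, $x\in N$, is the law of $h(Z_x+s\eta)$ for some random vector $Z_x$ independent of $\eta$.
\end{enumerate}
Suppose further that every cell contains arbitrarily large balls, or that $k_1=0$ and every cell has an interior point. Then these are also equivalent to:
\begin{enumerate}[label=(\alph*),start=4]
\item $P$ is continuous, all class probabilities are positive, and every point of $\X$ has a neighborhood $N$ and a number $s>0$ such that each $P^d_x$, $x\in N$, is the convolution of a finite nonnegative measure with $\mathcal N(0,s^2I_{k_1})$.
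\end{enumerate}
\end{Theorem}

In (c), the law of $Z_x$ is not even required to be measurable in $x$. The convolution requirement in (d) is empty when $k_1=0$. Hence, for every standard link, a discrete outcome follows a GEM with continuous $g$ and $\sigma>0$ if and only if its class probabilities are continuous and positive. In particular, the hypotheses of Theorem~3 of \citet{SGB} give an exact representation inside the model, with no passage to the limit.

Form (d) applies to every standard link unless continuous and ordinal coordinates occur together, and this exception is real. Let $O$ be uniform on three levels, with $W\sim\mathcal N(0,2)$ given $O=2$ and $W\sim\mathcal N(0,1)$ otherwise. Then (d) holds, and $\mathbb P(O=2\mid W=w)\to1$ as $w\to\infty$. Under (c) this probability would be at most $2\Phi(1/(2s))-1<1$, where $\Phi$ is the standard normal distribution function. This law satisfies the hypotheses of Theorem~4 of \citet{SGB}, yet it is not a GEM for any positive scale.

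\section{Discussion}\label{sec:discussion}

The results identify what a continuous generator assumes about the data.
\begin{enumerate}[label=(\roman*)]
\item Without perturbation, and for locally soft supports, it assumes weak continuity and two topological properties of the supports. Densities and the dimension of the noise play no part.
\item Binary, categorical and ranking coordinates impose no global topological restriction. Ordinal coordinates do, so the choice of link can decide whether a law is representable.
\item With a positive perturbation, continuity of the generator adds only weak continuity to pointwise representability at a locally uniform scale.
\end{enumerate}

Two questions remain open. For $\sigma\equiv0$ and varying supports of the continuous coordinates, we have not found the exact local condition. Local softness is sufficient, but Theorem~\ref{thm:common} shows that it is not necessary, since $S$ may be a Sierpi\'nski carpet. Also, our results are qualitative. Generators driven by scalar noise are in general space-filling, and we give no modulus of continuity and no rate of estimation.

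\appendix
\section{Proofs}\label{app:proofs}

We write $f_\#\mu$ for the image of a measure $\mu$ under $f$. Two elementary facts are used repeatedly.
\begin{enumerate}[label=(F\arabic*)]
\item If $R$ is a continuous family and $\varphi$ is bounded and jointly continuous, then $\int\varphi(x,y)R_x(dy)$ is continuous in $x$, because $\delta_x\otimes R_x$ is weakly continuous. Hence images of $R$ under jointly continuous maps, and reweightings of $R$ by such $\varphi\ge0$, are continuous families.
\item Suppose that a property of pairs $(x,s)\in\X\times(0,\infty)$ persists when $s$ decreases, and that near each point of $\X$ it holds with some constant $s$. Then it holds at $(x,s(x))$ for all $x$, for some continuous positive function $s$. Indeed, average the local constants with a locally finite partition of unity.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:soft}}

In case (i), extend the given map to $f:T\to\rb^k$ by Tietze's theorem, and take $r(\xi(t),f(t))$ on the open set where it is defined.

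Let $\Gamma$ be the support of a continuous family $R$. For open $U$, the set $\{x:\Gamma_x\cap U\ne\emptyset\}=\{x:R_x(U)>0\}$ is open by the portmanteau theorem. In case (ii), Michael's theorem therefore applies on the open set $\{t:\Gamma_{\xi(t)}\neq\emptyset\}$, which contains the domain of the given map. It also gives a selection when the fibers are convex and nonempty. Finally, $\Gamma$ is the intersection over $n\ge1$ of the open sets $\{(x,y):\int(n^{-1}-\|y-y'\|)_+R_x(dy')>0\}$.

\subsection{Paths and loops}

Throughout this subsection we assume Condition~\ref{cond:carrier} and (i)--(iii) of Theorem~\ref{thm:euclid}, and fix a selection $a_0$. The first lemma moves $a_0$ to any point of $\Gamma$.

\begin{Lemma}\label{lem:path}
For every $(x_0,y_0)\in\Gamma$ there is a continuous $\Gamma$-valued map $b$ on $\X\times[0,1]$ with $b(\cdot,0)=a_0$ and $b(x_0,1)=y_0$.
\end{Lemma}

\noindent\textbf{Proof.}
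Fix $y_1\in\Gamma_{x_0}$, and take $T=\Gamma_{x_0}\times[0,1]$ and $\xi\equiv x_0$. Consider the map of $(y,s)$ that equals $y_1$ when $s=0$ or $y=y_1$, and equals $y$ when $s=1$. It extends to a neighborhood of $\{y_1\}\times[0,1]$, so $y_1$ is joined by paths in $\Gamma_{x_0}$ to all nearby points. The path components of $\Gamma_{x_0}$ are thus open, and $\Gamma_{x_0}$ is path connected.

Now prescribe $a_0$ on $\X\times\{0\}$, and a path from $a_0(x_0)$ to $y_0$ on $\{x_0\}\times[0,1]$. This extends to a $\Gamma$-valued map $\tilde b$ on a neighborhood, which contains $N\times[0,1]$ for some open $N\ni x_0$. Take a continuous $\beta:\X\to[0,1]$ with $\beta(x_0)=1$ and $\beta=0$ off $N$, and put $b(x,s)=\tilde b(x,\beta(x)s)$.
\hfill$\blacksquare$

\medskip
The second lemma places part of a given family of measures on a small loop. Let $K$ be the copy of the middle-thirds Cantor set in $[\frac13,\frac23]$, with $\theta$ and $M_u$ as in \eqref{eq:mil}. Let $\kappa:[0,1]\to[0,1]$ be the continuous map that is the identity on $K\cup\{0,1\}$ and an affine copy of the Cantor function on each complementary interval. Let $G$ be the set of points of $(0,1)\setminus K$ near which $\kappa$ is constant. Then $G$ is open and dense in $[0,1]$, and its components have length at most $\frac13$.

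Write $\Gamma=\bigcap_{n\ge1}\{r_n>0\}$ with continuous $r_n:\X\times\rb^k\to[0,1]$, and put, for $y,y'\in\Gamma_x$,
\[
\Delta_x(y,y')=\|y-y'\|+\sum_{n\ge1}2^{-n}\min\Big\{1,\Big|\frac1{r_n(x,y)}-\frac1{r_n(x,y')}\Big|\Big\}.
\]
This function is continuous in $(x,y,y')$. It is a complete metric on $\Gamma_x$, because along a Cauchy sequence each $1/r_n$ stays bounded.

\begin{Lemma}\label{lem:loop}
Let $a$ be a selection of $\Gamma$ and $0<\rho\le1$. There is a continuous $\chi:\X\times\rb^k\to[0,1]$, with $\chi(x,a(x))>0$ for all $x$, that has the following property. Let $R$ be any continuous family such that $R_x$ and $P_x$ have the same null sets for every $x$. Then there are a continuous $\Gamma$-valued map $\ell$ on $\X\times[0,1]$ and a continuous family $Q$ of measures on $K$ such that, for all $x$,
\begin{enumerate}[label=(\roman*)]
\item $\ell(x,0)=\ell(x,1)=a(x)$, and $\Delta_x(\ell(x,t),a(x))\le\rho$ for all $t$;
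\item $\ell(x,\cdot)$ is constant on each component of $G$;
\item $\ell(x,\cdot)_\#Q_x\le\frac12R_x$ and $Q_x(K)\ge\frac14\int\chi(x,y)R_x(dy)>0$.
\end{enumerate}
\end{Lemma}

\noindent\textbf{Proof.}
\textit{Step 1: a contraction onto $a$.} On the closed subset of $\Gamma\times[0,1]$ where $s\in\{0,1\}$ or $y=a(x)$, let $H(x,y,s)$ equal $y$ if $s=1$ and $a(x)$ otherwise. Extend $H$ to a $\Gamma$-valued map on an open neighborhood. Let $V$ be the set of $(x,y)\in\Gamma$ such that, for every $s\in[0,1]$, $H(x,y,s)$ is defined and $\Delta_x(H(x,y,s),a(x))<\rho$. Since $[0,1]$ is compact, $V$ is open in $\Gamma$. It contains the graph of $a$, and $\|y-a(x)\|<1$ on $V$. Choose a continuous $\chi:\X\times\rb^k\to[0,1]$ with $V=\Gamma\cap\{\chi>0\}$, and put $r_0=\chi$. Then $V=\bigcap_{n\ge0}\{r_n>0\}$.

\textit{Step 2: a part of $R$ on a closed subset of $V$.} The function $\alpha(x)=\int\chi(x,y)R_x(dy)$ is continuous, and it is positive because $a(x)\in\supp R_x$. For $n\ge0$ and $\delta>0$, put $\psi_{n,\delta}=\min\{1,(r_n/\delta-1)_+\}$. The measure $\chi(x,\cdot)R_x$ is carried by $V_x$, so $\int\chi(1-\psi_{n,\delta})\,dR_x$ decreases to $0$ as $\delta\downarrow0$. This integral is continuous in $x$. By (F2) there are continuous $\delta_n:\X\to(0,\infty)$ such that $\psi_n(x,y)=\psi_{n,\delta_n(x)}(x,y)$ satisfies
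\begin{equation}\label{eq:loss}
\int\chi(1-\psi_n)\,dR_x<2^{-n-2}\alpha(x)\qquad\text{for all }x.
\end{equation}
Let $\psi=\frac12\chi\prod_{n\ge0}\psi_n$ and $R'_x=\psi(x,\cdot)R_x$. Then $R'_x\le\frac12R_x$, and \eqref{eq:loss} shows that $R'_x$ has mass at least $\alpha(x)/4$. The finite partial products define continuous families. By \eqref{eq:loss} these converge to $R'_x$ in total variation, locally uniformly in $x$, so $R'$ is continuous. Moreover, $\psi$ vanishes outside
\[
F=\{(x,y):r_n(x,y)\ge\delta_n(x)\text{ for all }n\ge0\},
\]
which is closed in $\X\times\rb^k$ and contained in $V$.

\textit{Step 3: the lift and the loop.} Put $Q_x=\int M_{y-a(x)}R'_x(dy)$. For continuous $\varphi$ on $K$, the function $u\mapsto\int\varphi\,dM_u$ extends to a bounded continuous function on $\rb^k$, so $Q$ is continuous by (F1). The set
\[
A=\{(x,t)\in\X\times K:(x,a(x)+\theta(t))\in F\}
\]
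is closed, and $f(x,t)=a(x)+\theta(t)$ is $\Gamma$-valued on it. By \eqref{eq:mil}, $Q_x$ is carried by $A_x$ and $f(x,\cdot)_\#Q_x=R'_x$.

Extend $f$ to a $\Gamma$-valued map on an open set $N$ with $A\subseteq N\subseteq\X\times(0,1)$. After shrinking $N$ we have $(x,f(x,t))\in V$ on $N$. Choose a continuous $\beta:\X\times[0,1]\to[0,1]$ that equals $1$ on $A$ and has its closed support in $N$. Define $\ell_0(x,t)=H(x,f(x,t),\beta(x,t))$ on $N$, and $\ell_0(x,t)=a(x)$ elsewhere. This map is continuous, satisfies (i), and equals $f$ on $A$, so it also satisfies (iii). Since $\kappa$ fixes $K\cup\{0,1\}$, the map $\ell(x,t)=\ell_0(x,\kappa(t))$ satisfies (i)--(iii).
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:euclid}}

Let $g$ be a $\Gamma$-valued generator. Dominated convergence gives (i), and $g(\cdot,0)$ is a selection. The set $\Gamma_x$ lies between the connected set $g(x,\rb^m)$ and its closure $\supp P_x$, which gives (ii).

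Conversely, assume (i)--(iii). We construct a continuous $\Gamma$-valued map $\pi$ on $\X\times[0,\infty)$ and a continuous family of probability measures $Q_x$ such that
\begin{equation}\label{eq:goal}
\pi(x,\cdot)_\#Q_x=P_x,\qquad \supp Q_x=[0,\infty).
\end{equation}
Loops of radius $1$ will use up the mass of $P$, and loops of small radius will give $Q_x$ full support.

\smallskip\noindent\textit{Step 1: an initial curve.} For each point of $\Gamma$, take $b$ from Lemma~\ref{lem:path}, and take $\chi$ from Lemma~\ref{lem:loop} with $a=b(\cdot,1)$ and $\rho=1$. The open sets $\{\chi>0\}$ cover $\Gamma$, and by separability countably many of them suffice. List the corresponding pairs as $(b_j,\chi_j)_{j\ge1}$, with each pair repeated infinitely often. Define
\[
\pi_0(x,t)=\begin{cases}
b_j(x,\kappa(t-3j+3)),&3j-3\le t\le3j-2,\\
b_j(x,1),&t\in J_j:=(3j-2,3j-1),\\
b_j(x,\kappa(3j-t)),&3j-1\le t\le3j.
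\end{cases}
\]
This map is continuous and $\Gamma$-valued.

Call the intervals $J_j$, and the components of the sets $3j-3+G$ and $3j-G$, the \emph{plateaus} of the first generation. On each of them $\pi_0$ does not depend on $t$. The children of a plateau $I$ are the images of the components of $G$ under the increasing affine bijection $(0,1)\to I$; they belong to the next generation. Each generation has a dense union, and the lengths tend to zero uniformly with the generation. Hence every nonempty open interval in $[0,\infty)$ contains a plateau. Enumerate all plateaus as $I_1,I_2,\dots$, with each parent before its children, and let $K_n\subset I_n$ be the corresponding affine copy of $K$. A later plateau is either disjoint from $I_n$ or a descendant of it, and in both cases it is disjoint from $K_n$.

\smallskip\noindent\textit{Step 2: insertion of loops.} Put $R^0=P$. At stage $n\ge1$, the map $\pi_{n-1}$ does not depend on $t$ on $I_n$. For a plateau of a later generation, this was arranged by Lemma~\ref{lem:loop}(ii) when its parent was treated, and no stage since has changed the map on $I_n$. Let $a$ be the selection that $\pi_{n-1}$ defines there.

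Apply Lemma~\ref{lem:loop} to $a$ and $R^{n-1}$. Use $\rho=1$ and $\chi=\chi_j$ if $I_n=J_j$, and use $\rho=2^{-n}$ otherwise. Transfer the resulting loop and measures affinely to the closure of $I_n$. Let $\pi_n$ equal this loop on $I_n$ and $\pi_{n-1}$ elsewhere, let $Q^n_x$ be the transferred measures on $K_n$, and set
\[
R^n_x=R^{n-1}_x-\pi_n(x,\cdot)_\#Q^n_x .
\]
Then $\pi_n$ is continuous and $\Gamma$-valued, $R^n$ is continuous, and $\frac12R^{n-1}_x\le R^n_x\le R^{n-1}_x$. So $R^n_x$ has the same null sets as $P_x$, and the induction continues.

On $\X\times[0,3j]$ we have $\Delta_x(\pi_n,\pi_{n-1})\le2^{-n}$ for all but finitely many $n$. Hence $\pi_n$ converges uniformly there to a continuous map $\pi$, which is $\Gamma$-valued because each $\Delta_x$ is complete. On $\X\times K_n$ we have $\pi=\pi_n$.

\smallskip\noindent\textit{Step 3: no mass is left over.} Let $Q_x=\sum_nQ^n_x$. Then $\pi(x,\cdot)_\#Q_x=P_x-R^\infty_x$, where $R^\infty_x$ is the decreasing limit of $R^n_x$. In particular, $\sum_nQ^n_x(K_n)\le1$. If $I_n=J_j$, then
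\[
Q^n_x(K_n)\ge\frac14\int\chi_j(x,y)R^{n-1}_x(dy)\ge\frac14\int\chi_j(x,y)R^\infty_x(dy).
\]
Each $\chi_j$ occurs infinitely often, so the last integral is zero for every $j$. The sets $\{\chi_j>0\}$ cover $\Gamma$, and $R^\infty_x\le P_x$ is carried by $\Gamma_x$. Thus $R^\infty_x=0$. Since $Q_x(K_n)>0$ for every $n$, both parts of \eqref{eq:goal} hold.

For continuous $\varphi$ with $0\le\varphi\le1$, the functions $\int\varphi\,dQ_x$ and $\int(1-\varphi)\,dQ_x$ are sums of nonnegative continuous functions of $x$, and so are lower semicontinuous. They add up to $1$, so both are continuous. Hence $Q$ is a continuous family.

\smallskip\noindent\textit{Step 4: quantiles.} For $0<u<1$, let $\tau(x,u)=\inf\{t:Q_x((-\infty,t])\ge u\}\ge0$. If $t<\tau(x,u)<t'$, then
\[
Q_x((-\infty,t])<u<Q_x((-\infty,t')),
\]
the second inequality because $\supp Q_x=[0,\infty)$. By the portmanteau theorem both inequalities persist near $(x,u)$, and they imply $t\le\tau\le t'$ there. So $\tau$ is jointly continuous. The map
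\[
g(x,e)=\pi\big(x,\tau(x,\Phi(e))\big),\qquad e\in\rb,
\]
is therefore continuous and $\Gamma$-valued, and $g(x,\varepsilon)\sim P_x$ by \eqref{eq:goal}.

\subsection{Proof of Corollary~\ref{cor:convex}}

The probability measures on $\rb^k$ with convex support form a separable metrizable space $\mathcal M$ in the weak topology. Apply Proposition~\ref{prop:soft} and Theorem~\ref{thm:euclid} to the identity family on $\mathcal M$. This gives a continuous map $g_*:\mathcal M\times\rb\to\rb^k$ with $g_*(\nu,\varepsilon)\sim\nu$ for all $\nu\in\mathcal M$.

Let $\mu$ be a probability measure on $\rb^{k_2}$ with full support and with an atom in every cell, and let $\mu^d$ be $\mu$ conditioned on $h_D^{-1}(d)$. The family $\widehat P_x=\sum_dP^d_x\otimes\mu^d$ is continuous and satisfies $h_\#\widehat P_x=P_x$. The support of $\widehat P_x$ is the product of the common support of the $P^d_x$ with $\rb^{k_2}$, which is convex. Take $g(x,e)=g_*(\widehat P_x,e)$.

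\subsection{Proof of Theorem~\ref{thm:common}}

\textit{Sufficiency.} A complete, connected, locally connected metric space is path connected and locally path connected \citep[\S50]{Kur}. We repeat the proof of Theorem~\ref{thm:euclid} with $\Gamma=\X\times S$, with the Euclidean distance in place of $\Delta_x$, and with all selections, paths and loops independent of $x$. Lemma~\ref{lem:path} is then path connectedness. It remains to prove Lemma~\ref{lem:loop} for a constant $a\in S$, with a loop that does not depend on $x$.

Let $E$ be the path component of $a$ in $\{y\in S:\|y-a\|<\rho\}$, which is open in $S$. Choose $0<\delta<\rho$ such that the compact set $F=\{y\in S:\|y-a\|\le\delta\}$ lies in $E$. Define $\ell_0=a+\theta$ on the closed set $\{t\in K:a+\theta(t)\in F\}$, and $\ell_0(0)=\ell_0(1)=a$. On each complementary interval $(t,t')$, join $\ell_0(t)$ to $\ell_0(t')$ by a path in $E$ whose diameter is within $t'-t$ of the infimum over such paths. These diameters tend to zero with $t'-t$, by uniform continuity of $\theta$, compactness of $F$ and local path connectedness of $E$. Hence $\ell_0$ is continuous. The conclusions of the lemma hold with
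\[
\ell=\ell_0\circ\kappa,\qquad\chi(y)=(\delta-\|y-a\|)_+,\qquad Q_x=\tfrac12\int M_{y-a}\,\chi(y)R_x(dy).
\]

\textit{Necessity.} Let $\X$ be the space of probability measures with support $S$, and let $g$ be a generator of the identity family. All values of $g$ lie in $S$. Fix $\mu\in\X$ and a closed ball $B\subset\rb^m$ of Gaussian measure at least $\frac45$. For $y,y'\in S$ and $t\in[0,1]$, put
\[
\nu_t=\tfrac15\mu+\tfrac45\big((1-t)\delta_y+t\delta_{y'}\big).
\]
The three events $\{g(\nu_0,\varepsilon)=y\}$, $\{g(\nu_1,\varepsilon)=y'\}$ and $\{\varepsilon\in B\}$ each have probability at least $\frac45$, so they have a common point $e$. Then $t\mapsto g(\nu_t,e)$ is a path in $S$ from $y$ to $y'$. As $y'\to y$, we have $\nu_t\to\nu_0$ uniformly in $t$. Since $B$ is compact, the diameter of the path then tends to zero. Thus $S$ is connected and locally connected.

\subsection{Proof of Theorems~\ref{thm:discrete} and~\ref{thm:mixed}}

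We need to extend maps subject to several nested constraints at once. Note that $I'\subseteq I$ implies $S^{I'}\subseteq S^I$.

\begin{Lemma}\label{lem:nested}
Assume Condition~\ref{cond:mixed}. Let $A$ be closed in a metric space $T$, and let $\xi:T\to\X$ be continuous. Let $a\mapsto I(a)$ assign a block of classes to each $a\in A$, with $I(a')\subseteq I(a)$ for all $a'\in A$ near $a$. Let $f:A\to\rb^{k_1}$ be continuous, with $f(a)\in S^{I(a)}_{\xi(a)}$. Then $f$ has a continuous extension to a neighborhood of $A$ that is $S^{I(a)}$-valued near each $a\in A$.
\end{Lemma}

\noindent\textbf{Proof.}
We use induction on the number of values of $I(\cdot)$, the case $A=\emptyset$ being trivial. Let $I_0$ be a value that is maximal under inclusion. Then $A_0=\{a:I(a)=I_0\}$ is closed. The induction hypothesis, applied in $T'=T\setminus A_0$ to $A'=A\setminus A_0$, gives an extension $f'$ of $f|_{A'}$. Each $a\in A'$ has an open neighborhood $N_a\subseteq T'$ on which $f'$ is defined, is $S^{I(a)}$-valued and satisfies
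\begin{equation}\label{eq:near}
\dist(t,a)+\|f'(t)-f(a)\|<\dist(t,A_0).
\end{equation}
Choose a neighborhood $F\subseteq\bigcup_aN_a$ of $A'$ that is closed in $T'$. Then $F\cup A_0$ is closed in $T$. Let $f''$ equal $f'$ on $F$ and $f$ on $A_0$.

Suppose that $t_n\in F$ tends to $a_0\in A_0$, and choose $a_n$ with $t_n\in N_{a_n}$. By \eqref{eq:near}, $a_n\to a_0$ and $f'(t_n)\to f(a_0)$. Also $I(a_n)\subseteq I_0$ for large $n$. Hence $f''$ is continuous, and it is $S^{I_0}$-valued on $N\cap(F\cup A_0)$ for some open $N\supseteq A_0$. By local softness of $S^{I_0}$, this restriction extends to an $S^{I_0}$-valued map on an open set $N'\subseteq N$. The extension agrees with $f'$ on $N'\cap F$, so the two maps combine on the union of $N'$ and the interior of $F$.
\hfill$\blacksquare$

\medskip
We now prove Theorem~\ref{thm:mixed}.

\smallskip\noindent\textit{Step 1: necessity.} Let $g$ be a tie-free generator. If $x_n\to x$, then $h(g(x_n,\varepsilon))\to h(g(x,\varepsilon))$ almost surely, so $P$ is continuous. Let $\bar g$ consist of the continuous coordinates of $g$ and of its ordinal coordinates, the latter truncated to $[\frac12,L_i+\frac12]$. Then $\bar g(x,e)\in\Lambda_x$ for almost every $e$, and hence for every $e$, because $\Lambda_x$ is closed. So $\bar g(\cdot,0)$ is a selection.

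The closure $E$ of $\bar g(x,\rb^m)$ is a connected subset of $\Lambda_x$. If $w\in S^{(o,c)}_x$, then $\bar g(x,\cdot)$ takes values $(w_n,u_n)$ with $w_n\to w$ and $u_n\in B_o$. By compactness, $E$ meets $\{w\}\times B_o$. These cubes are connected and their union is $\Lambda_x$, so $\Lambda_x$ is connected.

\smallskip\noindent\textit{Step 2: a latent lift.} For the converse, choose $v_c$ in the interior of $h_C^{-1}(c)$ for each $c$. Distinct segments $[0,v_c]$ meet only at the origin. For $d=(o,c)$, let $E_d=B_o\times[0,v_c]$, a compact convex set. Let $\mu^d$ be the law of $(o+U,U'v_c)$, with $U'$ uniform on $(0,1)$ and independent of $U$, and put $\widehat P_x=\sum_dP^d_x\otimes\mu^d$. This family is continuous, is carried by the continuity points of $h$, and satisfies $h_\#\widehat P_x=P_x$. Its support $\Gamma$ has fibers
\[
\Gamma_x=\bigcup_{d\in\D}S^d_x\times E_d .
\]
The fiber contains $\Lambda_x\times\{0\}$, and each of its points is joined to this set by a segment within the fiber. So $\Gamma_x$ is connected and $\Gamma$ has a selection. By Proposition~\ref{prop:soft} and Theorem~\ref{thm:euclid}, it remains to show that $\Gamma$ is locally soft.

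\smallskip\noindent\textit{Step 3: an approximate extension.} Let $(f,\zeta)$ be a continuous $\Gamma$-valued map on a closed set $A\subseteq T$, where $f$ is the $\rb^{k_1}$-component. The set $I(a)=\{d:\zeta(a)\in E_d\}$ is a block of classes. Since the $E_d$ are closed, the hypotheses of Lemma~\ref{lem:nested} hold. Extend $f$ by that lemma to an open set $N\supseteq A$, small enough that $f$ is $S^{\D}$-valued on it, and extend $\zeta$ by Tietze's theorem. For $t\in N$, put
\[
\gamma(t)=\min\{\dist(\zeta(t),E_d):f(t)\in S^d_{\xi(t)}\}.
\]
Near $a\in A$, some $d\in I(a)$ is admissible in this minimum, so $\gamma(t)\le\|\zeta(t)-\zeta(a)\|$. The upper semicontinuous envelope of $\min\{\gamma,1\}$ therefore vanishes on $A$, and it lies below the lower semicontinuous function $\mathbf 1_{N\setminus A}$. On a metric space, a continuous function can be inserted between an upper semicontinuous function and a lower semicontinuous one above it \citep{Ton}. We obtain a continuous $\delta\ge\min\{\gamma,1\}$ on $N$ that vanishes on $A$.

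\smallskip\noindent\textit{Step 4: an exact extension.} The $E_d$ are compact and finite in number. Hence there is $\delta_0\in(0,1)$ such that any collection of them lying within distance $\delta_0$ of one point has a nonempty intersection. Replace $N$ by $\{\delta<\delta_0\}$, on which $\gamma\le\delta$, and put
\[
F_t=\bigcap\{E_d:\dist(\zeta(t),E_d)\le\delta(t)\},\qquad t\in N.
\]
These sets are nonempty, compact and convex. For $t'$ near $t$, the indices in the intersection at $t'$ are among those at $t$, so $F_{t'}\supseteq F_t$. The sets are thus lower semicontinuous, and $\zeta(a)\in F_a$ on $A$. By Michael's theorem, $\zeta|_A$ extends to a continuous $\zeta'$ on $N$ with $\zeta'(t)\in F_t$. An index $d$ attaining $\gamma(t)$ occurs in the intersection, so $(f(t),\zeta'(t))\in S^d_{\xi(t)}\times E_d$. Hence $(f,\zeta')$ is a $\Gamma$-valued extension, which proves Theorem~\ref{thm:mixed}.

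\smallskip
Theorem~\ref{thm:discrete} is the case $k_1=0$. Every $S^I_x$ is then a point or empty, so Condition~\ref{cond:mixed} holds for continuous $P$ by Proposition~\ref{prop:soft}. If $q=0$, each $\Lambda_x$ is a point, which gives (i). If $q=1$, the set $\Lambda_x$ is connected exactly when the levels of positive probability are consecutive. It is then convex, and Proposition~\ref{prop:soft} supplies the selection, which gives (ii).

\subsection{Proof of Theorem~\ref{thm:positive}}

Write $\eta=(\eta_1,\eta_2)\in\rb^{k_1}\times\rb^{k_2}$. Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$ in the relevant dimension, equal to $1$ on $\rb^0$, which carries unit mass. Let $\omega(z,s)$ be the probability vector with entries
\[
\omega_d(z,s)=\mathbb P\big(h_D(z+s\eta_2)=d\big).
\]
These entries are positive, and they are continuous in $(z,s)\in\rb^{k_2}\times(0,\infty)$. Call $p\in\rb^{\D}$ a \emph{full mixture at scale $s$} if $p=\int\omega(z,s)\mu(dz)$ for a probability measure $\mu$ of full support.

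\begin{Lemma}\label{lem:mixture}
Let $T$ be a metric space, and let $s:T\to(0,\infty)$ and $p:T\to\rb^{\D}$ be continuous. If each $p(t)$ is a full mixture at scale $s(t)$, then the mixing measures of full support can be chosen to form a continuous family.
\end{Lemma}

\noindent\textbf{Proof.}
Fix $t_0$ and a mixing measure $\mu$ of full support for $p(t_0)$. Write $\omega_t=\omega(\cdot,s(t))$ and $\Sigma(t)=\int\omega_t\omega_t^\top d\mu$. This matrix is continuous in $t$, and we claim that it is invertible. If $\lambda^\top\Sigma(t)\lambda=0$, then $\lambda^\top\omega_t$ vanishes everywhere. This function is $f*\phi_{s(t)}$, where $f(z)=\lambda_{h_D(z)}$. So the Laplace transform of $f\phi_{s(t)}$ vanishes, and $f=0$ almost everywhere. Every cell has positive measure, so $\lambda=0$.

Now put
\[
\lambda(t)=\Sigma(t)^{-1}\Big(p(t)-\int\omega_t\,d\mu\Big),\qquad \mu_t=\big(1+\lambda(t)^\top\omega_t\big)\mu .
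\]
Then $\int\omega_t\,d\mu_t=p(t)$, and summing the entries shows that $\mu_t$ has mass one. Since $\lambda(t_0)=0$, we have $\mu_t\ge\frac12\mu$ for $t$ near $t_0$. This gives the required family near $t_0$. The requirements are preserved by convex combinations, so a locally finite partition of unity completes the proof.
\hfill$\blacksquare$

\medskip
Clearly (b) implies (a).

\smallskip\noindent\textit{Step 1: (a) implies (c).} For bounded measurable $\varphi$, the function $(z,v)\mapsto\E\,\varphi(h(z+v\odot\eta))$ is continuous on $\rb^k\times(0,\infty)^k$, by Scheff\'e's lemma. Dominated convergence then shows that $P$ is continuous. Near any point, all coordinates of $\sigma$ exceed some $s>0$. There we take $Z_x$ to be $g(x,\varepsilon)$ plus an independent centered Gaussian vector whose coordinates are independent with variances $\sigma_j(x)^2-s^2$.

\smallskip\noindent\textit{Step 2: (c) implies (b).} The representation in (c) persists when $s$ decreases, because the excess Gaussian noise can be added to $Z_x$. By (F2) we may take $s=s(x)$ continuous on $\X$. Put $\sigma=\sigma(x)=s(x)/\sqrt2$ and $Z_x=(Z_{x,1},Z_{x,2})$, and define the nonzero measures
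\[
\nu^d_x(B)=\E\big[\mathbf 1\{Z_{x,1}\in B\}\,\omega_d(Z_{x,2},s)\big].
\]
Then $P^d_x=\nu^d_x*\mathcal N(0,s^2I_{k_1})$. The Fourier transform of $\nu^d_x$ at $u$ is that of $P^d_x$ multiplied by $\exp(s(x)^2\|u\|^2/2)$, so it is continuous in $x$. By L\'evy's continuity theorem, $\nu^d$ is a continuous family. Hence the functions
\begin{equation}\label{eq:half}
r_d(x,w)=\int\phi_{\sigma}(w-v)\,\nu^d_x(dv),\qquad r=\sum_dr_d,\qquad p_d=r_d/r
\end{equation}
are positive and jointly continuous, and $r(x,\cdot)$ is a probability density. Since $\omega_d(\cdot,\sigma)*\phi_\sigma=\omega_d(\cdot,s)$, Fubini's theorem gives
\[
p_d(x,w)=\int\omega_d(z,\sigma)\,\frac{\E[\phi_\sigma(w-Z_{x,1})\phi_\sigma(z-Z_{x,2})]}{r(x,w)}\,dz .
\]
The fraction is a positive probability density in $z$, so $p(x,w)$ is a full mixture at scale $\sigma(x)$. Lemma~\ref{lem:mixture} gives a continuous family $\mu_{x,w}$ of mixing measures. The laws
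\begin{equation}\label{eq:latent}
\widehat P_x(dw,dz)=r(x,w)\,dw\;\mu_{x,w}(dz)
\end{equation}
have support $\rb^k$, and they form a continuous family by Scheff\'e's lemma and (F1). Corollary~\ref{cor:convex} gives a continuous $g:\X\times\rb\to\rb^k$ with $g(x,\varepsilon)\sim\widehat P_x$. The part of the law of $h(g(x,\varepsilon)+\sigma\eta)$ in class $d$ has density
\[
(rp_d)(x,\cdot)*\phi_\sigma=\nu^d_x*\phi_\sigma*\phi_\sigma=\nu^d_x*\phi_s,
\]
so it equals $P^d_x$. This proves (b). The measures $\nu^d_x$, formed with the locally constant $s$ of (c), also show that (c) implies (d).

\smallskip\noindent\textit{Step 3: (d) implies (c).} For points $z_d\in\rb^{k_2}$, a weight $0<\beta<1$ and a scale $\sigma>0$, put $\mu^d=(1-\beta)\delta_{z_d}+\beta\mathcal N(0,I_{k_2})$. Let $\Omega$ be the matrix whose $d$th column is the probability vector $\int\omega(z,\sigma)\mu^d(dz)$. If $p$ is a positive probability vector and $\Omega$ is close enough to the identity, then $\alpha=\Omega^{-1}p$ is a positive probability vector too. In that case $p$ is a full mixture at scale $\sigma$, with mixing measure $\sum_d\alpha_d\mu^d$, and the same $\Omega$ serves for all probability vectors near $p$.

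Suppose that $k_1=0$ and the cells have interior points. Take $z_d$ interior to the $d$th cell. Then $\Omega$ tends to the identity as $\beta,\sigma\downarrow0$. Applying the preceding paragraph to the class probabilities at $x_0$ gives (c) in a neighborhood of $x_0$.

Suppose instead that the cells contain arbitrarily large balls. For any fixed $\sigma$, we can bring $\Omega$ arbitrarily close to the identity by taking $\beta$ small and $z_d$ the center of a large ball in the $d$th cell. So every positive probability vector is a full mixture at every scale. Take $N$ and $s$ from (d), fix $x\in N$, and write $P^d_x=\nu^d_x*\mathcal N(0,s^2I_{k_1})$. With $\sigma=s/\sqrt2$, the functions in \eqref{eq:half} are positive and continuous in $w$. Lemma~\ref{lem:mixture} with $T=\rb^{k_1}$ then defines a law $\widehat P_x$ by \eqref{eq:latent}. If $Z_x\sim\widehat P_x$, the computation in Step~2 gives $h(Z_x+\sigma\eta)\sim P_x$. This is (c) with $\sigma$ in place of $s$, and it completes the proof of Theorem~\ref{thm:positive}.

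\end{document}
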